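# Closest-Match Signature Verification Is Asymptotically Blind to Shape in the White Noise Curvature Model

Claude

*Autonomous unpublished manuscript*

The forgery index of McKeague (2005) is the distance from a questioned signature to the closest of $n$ genuine ones. The bootstrap test based on this index is studied in the white noise curvature model, with continuously observed curves, a known noise level, and independent, identically distributed time warps. Against any fixed shape with square-integrable curvature, written at the genuine noise level, the power is shown to converge to the significance level at rate $(\log n)^{-1/2}$. Without warping this rate is exact. A forger with a lower noise level is accepted with probability tending to 1, whichever such shape is drawn. The loss of power persists for the $k$th closest match when $k=o(n)$, under every fixed norm that makes the noise an infinite-dimensional Gaussian vector in a separable Banach space. Without warping, it persists for every test based on the residuals from a fixed number of closest matches.

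KEY WORDS: Biometric identification; Functional data analysis; Gaussian measure; Nearest neighbor; Novelty detection; Small ball probability.

## 1. INTRODUCTION

A natural way to examine a disputed signature is to look through a file of genuine specimens for the one that it most resembles. One would expect a thicker file to make the verdict more reliable. McKeague (2005) turned this comparison into a formal test. He modeled a signature as a planar curve whose curvature is a time-warped baseline plus white noise, defined a forgery index as the angular distance to the closest specimen, and calibrated the index by simulation from the fitted model. With four specimens of Shakespeare's initial "S," the test detected a modern forgery. Its error rates were left for future study.

Finite-dimensional theory encourages the use of such tests. Zhao and Saligrama (2009) showed that nearest neighbor $p$ values converge to those of the test that rejects where the density is low, and Gu, Akoglu, and Rinaldo (2019) gave finite-sample guarantees. In high dimensions all interpoint distances can become nearly equal (Beyer, Goldstein, Ramakrishnan, and Shaft 1999). Zozoulenko, Cass, and Gonon (2024) pointed out, however, that this effect is governed by the effective rank of the covariance, so it need not trouble functional data. There are also negative results for specially constructed distributions. Nearest neighbor classification can be inconsistent in infinite dimensions (Cérou and Guyader 2006), and an alternative can be designed to be invisible to a given anomaly score (Hallberg Szabadváry 2026).

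We show that for Gaussian functional data the failure needs no special construction. As the file grows, the closest-match test loses its power against *every* alternative that is absolutely continuous with respect to the genuine law, under *every* fixed norm. In the signature model these alternatives include all square-integrable changes of curvature. We also find the leading term of the vanishing excess power. It is a difference of Kullback–Leibler divergences, divided by a quantity that for the forgery index has exact order $\sqrt{\log n}$. We know of no earlier result of either kind.

The closest mathematical work is that of Dereich and Lifshits (2005). They obtained first-order asymptotics for the Gaussian measure of a small ball with a random center, and hence for the nearest neighbor distance. We use their observation that a smooth shift of the center changes this measure by an asymptotically constant factor. Delaigle and Hall (2010) expressed small ball probabilities through a growing number of principal component scores, which anticipates the explanation in Section 2.2. Normal fluctuations of log ball probabilities are familiar for independent sequences in source coding (Dembo and Kontoyiannis 2002). The excess power lies at a finer scale than these results, and computing it takes a local limit theorem.

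Section 2 describes the test and states three theorems. Section 3 applies them, in part at the parameter values used for Shakespeare's signature, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. POWER OF CLOSEST-MATCH TESTS

### 2.1 Preliminaries

A signature of length $\tau$ is represented by its tangent angle, measured from the initial direction:

$$Y(t)=g(t)+X(t),\qquad g(t)=\int_0^t\kappa(u)\,du,\qquad X=\sigma W .$$

Here $\kappa$ is the curvature and $W$ is a standard Brownian motion on $[0,\tau]$. We call $g$ the *shape*. The shapes with $|g|^2=\sigma^{-2}\int_0^\tau\kappa^2<\infty$ form a Hilbert space $H$. Write $\mu$ for the law of $X$ and $\mu_g$ for that of $g+X$.

The genuine signatures $Y_1,\dots,Y_n$ are independent with common law

$$P=\int\mu_g\,\Pi(dg),\qquad \Pi\{g:|g|\le M\}=1, \tag{1}$$

for some finite $M$. This includes curvatures $\kappa(h_i(t))$ with a continuous baseline $\kappa$ and independent, identically distributed time warps $h_i$. *No warping* means that $\Pi$ is a point mass at some $g_0$. Put

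$$K(g)=\int\log\frac{d\mu_g}{dP}\,d\mu_g,\qquad \bar K=\int K\,d\Pi .$$

Without warping, $K(g)-\bar K=|g-g_0|^2/2$.

The questioned signature is $Y=g+\lambda X$, independent of the sample, where $\lambda\ge0$ is the writer's noise level relative to the genuine one. We fix a level $\alpha\in(0,1)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Phi(z_\alpha)=1-\alpha$.

### 2.2 The Forgery Index

Let $\langle v\rangle$ be the distance from $v$ to $2\pi\mathbb Z$, and let $D(x)=\int_0^\tau\langle x(t)\rangle\,dt$. Once two signatures are rotated to a common initial direction, the angle between their velocity vectors is $\langle Y(t)-Y_i(t)\rangle$. The index of McKeague (2005, sec. 2.5) is therefore

$$F=\frac1{\pi\tau}\min_{i\le n}D(Y-Y_i).$$

Its bootstrap version $F^*$ replaces $Y$ by $\hat g_I+X^*$. Here $\hat g_1,\dots,\hat g_n$ are fitted shapes, $I$ is uniform on $\{1,\dots,n\}$, and $X^*$ is a fresh draw from $\mu$. The $p$ value is the probability that $F^*>F$, given the data and the fit.

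We allow any fit, computed from the genuine sample, for which $|\hat g_i|\le M$. McKeague's posterior means qualify when $M$ is large enough, because his prior confines the curvature to a bounded buffer region. Let $\beta_n(g,\lambda)$ be the conditional probability, given the genuine sample and the fit, that the $p$ value is at most $\alpha$. The false-rejection rate is $\bar\beta_n=\int\beta_n(g,1)\,\Pi(dg)$.

**Theorem 1.** The following hold as $n\to\infty$.

(a) $\sup_{|g|\le M}|\beta_n(g,1)-\alpha|=O_p\big((\log n)^{-1/2}\big)$.

(b) There are random variables $\hat s_n$, not depending on $g$, such that for each $g\in H$,

$$\beta_n(g,1)-\bar\beta_n=\frac{\phi(z_\alpha)}{\hat s_n}\,\{K(g)-\bar K+o_p(1)\}. \tag{2}$$

For some $c>0$, they satisfy $c\log n\le\hat s_n^2\le(1+o(1))\log n$ with probability tending to 1.

(c) For each $g\in H$, $\beta_n(g,\lambda)$ converges in probability to 0 if $\lambda<1$, and to 1 if $\lambda>1$.

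Because $M$ may be enlarged, (a) covers any fixed shape, however unlike the genuine one. Part (b) shows that without warping the rate cannot be improved.

An informal explanation is as follows. The distance to the closest specimen measures how much probability lies near $Y$. With $n$ specimens, on the order of $\log n$ coefficients of the curvature are resolved, and the log probability behaves like a sum of squares of those coefficients. The test thus resembles a chi-squared test with a growing number of degrees of freedom. A change of shape contributes a bounded noncentrality, whereas a change of noise level affects every coefficient.

### 2.3 Other Distances

We next ask whether a different distance would help. Let $X$ be any centered Gaussian vector, with law $\mu$, in a separable Banach space $(E,\|\cdot\|)$. Assume that its support is infinite-dimensional, and take the support to be all of $E$. Let $(H,|\cdot|)$ be its Cameron–Martin space, and retain model (1). This setting includes the $L^p$ norms and the supremum norm of the tangent angle. With $B(x,r)$ denoting the closed ball, define

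$$\ell_r(x)=-\log\mu(B(x,r)),\qquad m_r=\mathbb E\,\ell_r(X),\qquad s_r^2=\operatorname{var}\ell_r(X).$$

Let $R_{n,k}(Y)$ be the $k$th smallest of the distances $\|Y-Y_i\|$. The test rejects when $R_{n,k}(Y)>r_n$, where the constant $r_n$ gives rejection probability exactly $\alpha$ when $Y\sim P$. Probabilities in this subsection and the next are unconditional.

**Theorem 2.** Let $k=k_n\ge1$ satisfy $k/n\to0$.

(a) If $Y\sim Q$ for any fixed $Q\ll\mu$, then the power tends to $\alpha$.

(b) We have $s_{r_n}\to\infty$ and $s_{r_n}^2\le(1+o(1))\log(n/k)$. For each $g\in H$, the power against $Y=g+X$ is

$$\alpha+\frac{\phi(z_\alpha)}{s_{r_n}}\,\{K(g)-\bar K+o(1)\}. \tag{3}$$

(c) The power against $Y=g+\lambda X$ tends to 0 if $\lambda<1$, and to 1 if $\lambda>1$.

(d) For $k=1$ and any sequence $a_n\to\infty$, there is a norm on signatures for which $s_{r_n}^2=O(a_n)$.

To first order, then, the norm enters only through the number $s_{r_n}$, so it cannot be tuned to favor the shapes that forgers actually produce. It can make the loss of power arbitrarily slow, but it cannot prevent it. Up to a constant, the forgery index loses power as fast as any norm can.

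### 2.4 Other Uses of the Closest Matches

An examiner might study how the questioned signature differs from its closest matches, and not just by how much. Let $Y_{(1)},\dots,Y_{(k)}$ be the closest specimens in the norm $\|\cdot\|$, in order.

**Theorem 3.** In the setting of Section 2.3, suppose that there is no warping. Fix $k$ and $Q\ll\mu$. The total variation distance between the laws of

$$(Y_{(1)}-Y,\ \dots,\ Y_{(k)}-Y)$$

under $Y\sim P$ and under $Y\sim Q$ tends to 0. Hence, for any sequence of tests based on these residuals, the sum of the two error probabilities tends to 1.

## 3. APPLICATION

*Toy Example.* Take $\tau=3.56$ and $\sigma=.15$, the values used for Shakespeare's "S." Let the genuine shape be a straight stroke, $g_0=0$, with no warping. Let the forger draw a circle, $g(t)=2\pi t/\tau$, with $\lambda=1$. Then $D(g-g_0)/(\pi\tau)=1/2$.

This is an easy problem. Define $\bar F$ by replacing the minimum in $F$ by the average. Then $\pi\tau\bar F$ differs from its noise-free value by at most $V=n^{-1}\sum_i\|X-X_i\|_1$, where $X_i$ is the noise in $Y_i$. The mean of $V$ is $4\sigma\tau^{3/2}/(3\sqrt\pi)$, and its Lipschitz constant in the Cameron–Martin norm is at most $\sqrt{2/3}\,\sigma\tau^{3/2}$. By Gaussian concentration, with probability at least .95,

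$$\frac V{\pi\tau}\le\frac{\sigma\sqrt\tau}{\pi}\left\{\frac4{3\sqrt\pi}+\sqrt{\tfrac43\log20}\right\}<\frac14 .$$

Rejecting when $\bar F>1/4$ therefore has both error probabilities at most .05, for every $n$. For $n=1$ this is a statement about $F$ itself. Yet by Theorem 1, as specimens are added, the probability that the level-.05 test based on $F$ accepts the circle tends to .95.

*Time Warping.* Because $\bar K$ is an average of $K$, some warp has $K(g)<\bar K$ unless $K$ is $\Pi$-almost surely constant. By (2), a forger who always reproduces that warp is, for large $n$, rejected less often than the true signer.

*Noise Level.* McKeague observed that his $p$ values were sensitive to $\sigma$. Theorem 1(c) shows that in the limit the procedure is a one-sided test of the noise level. It rejects the true signer on an unsteady day, and it accepts the circle if that is drawn with a slightly steadier hand.

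## 4. DISCUSSION

The toy example shows that the loss of power comes from taking the minimum, since the same distance works well when averaged. By Theorem 2, a test based on the $k$th closest match in a fixed norm can retain power against a change of shape only if $k$ is of order $n$.

The results are asymptotic and the deterioration is logarithmic, so they do not call into question the analysis of four Shakespeare signatures. They assume continuous observation, as does the likelihood of McKeague (2005). On a fixed grid the dimension is finite and the theorems do not apply. Nor do they cover norms that change with $n$, or distances minimized over time warps. We have not determined whether $\hat s_n^2/\log n$ converges.

## APPENDIX: PROOFS

We work in the setting of Section 2.3 until the proof of Theorem 1. Positive constants $c$ and $C$ may change from line to line. The following facts are standard (Bogachev 1998).

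- The measure $\mu$ is log-concave.
- Each $h\in H$ has an associated linear functional $\hat h$, with $\hat h(X)\sim N(0,|h|^2)$, and $\mu(A+h)=\int_A\exp(-\hat h-|h|^2/2)\,d\mu$ (the Cameron–Martin formula).
- The set $H_0$ of those $h$ for which $\hat h$ is continuous, with dual norm $\|\hat h\|_*$, contains an orthonormal basis $(e_j)$ of $H$. The variables $\xi_j=\hat e_j(X)$ are independent and determine $X$. The remainder $X-\sum_{j\le d}\xi_je_j$ is independent of $\xi_1,\dots,\xi_d$.
- Suppose that $f$ is measurable and $L$-*Lipschitz along* $H$, meaning that $|f(x+h)-f(x)|\le L|h|$. Then $\operatorname{var}f(X)\le L^2$ and $\mathbb E\exp\{t(f(X)-\mathbb Ef(X))\}\le\exp(t^2L^2/2)$.

### Small Balls With Random Centers

Write $\Psi_{r,h}(x)=\ell_r(x+h)-\ell_r(x)$.

**Lemma A.1.** The function $\ell_r(x)$ is continuous and convex in $(x,r)$, and even in $x$. For $h\in H$ and real $t$,

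$$0\le\ell_r(x+h)+\ell_r(x-h)-2\ell_r(x)\le|h|^2, \tag{A.1}$$

$$\mathbb E\exp\{t\Psi_{r,h}(\lambda X)\}\le\exp\{(|t|+t^2\lambda^2)|h|^2/2\}. \tag{A.2}$$

Moreover, $\Psi_{r,h}(X)\to\hat h(X)+|h|^2/2$ in probability as $r\to0$.

*Proof.* Convexity and evenness follow from the log-concavity and symmetry of $\mu$. Full support makes $\ell$ locally bounded, and hence continuous. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mu(A+h)\mu(A-h)\ge e^{-|h|^2}\mu(A)^2$, which proves (A.1).

By (A.1), $\ell_r$ has a 1-Lipschitz gradient on every translate of a finite-dimensional subspace of $H$. So $\Psi_{r,h}$ is $|h|$-Lipschitz along $H$. By symmetry, $\mathbb E\Psi_{r,h}(\lambda X)$ is half the mean of the second difference in (A.1), and so it lies in $[0,|h|^2/2]$. This gives (A.2).

For $h\in H_0$, the Cameron–Martin formula gives

$$\big|\Psi_{r,h}(x)-\hat h(x)-|h|^2/2\big|\le r\|\hat h\|_* . \tag{A.3}$$

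For general $h$, take $h_0\in H_0$ close to $h$. The difference $\Psi_{r,h}(X)-\Psi_{r,h_0}(X)=\Psi_{r,h-h_0}(X+h_0)$ is within $|h-h_0||h_0|$ of $\Psi_{r,h-h_0}(X)$. It therefore tends to 0 in $L^2$ as $h_0\to h$, uniformly in $r$. ∎

**Lemma A.2.** We have $s_r^2\le m_r-\ell_r(0)<\infty$. As $r\to0$, $s_r\to\infty$, and $Z_r=(\ell_r-m_r)/s_r$ converges in law to $N(0,1)$ under every $Q\ll\mu$.

*Proof.* The minimum of $\ell_r$ is at 0, so $\ell_r(0)\le\ell_r(x)+t\,\partial_h\ell_r(x)+t^2|h|^2/2$ for all $t$. Hence $(\partial_h\ell_r)^2\le2|h|^2\{\ell_r-\ell_r(0)\}$. Thus $\{\ell_r-\ell_r(0)\}^{1/2}$ is Lipschitz along $H$, and $\ell_r(X)$ has all moments.

Let $f(\xi_1,\dots,\xi_d)=\mathbb E[\ell_r(X)\mid\xi_1,\dots,\xi_d]$. This function is even, is at least $\ell_r(0)$, and inherits (A.1). So $\nabla f$ is 1-Lipschitz and $|\nabla f|^2\le2\{f-\ell_r(0)\}$. An even function has no linear Hermite term, so $\operatorname{var}f\le\frac12\mathbb E|\nabla f|^2\le m_r-\ell_r(0)$. Letting $d\to\infty$ gives the first assertion.

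For a lower bound, take any orthonormal $e_1,\dots,e_d\in H_0$. The variable $\zeta=\sum_{j\le d}(\xi_j\sin\xi_j-\cos\xi_j)$ has mean 0 and variance $d$. Integration by parts gives $\mathbb E[\zeta\ell_r(X)]=\mathbb E\sum_j\sin\xi_j\,\partial_{e_j}\ell_r(X)$. By (A.3), $|\partial_h\ell_r-\hat h|\le r\|\hat h\|_*$. Apply this pointwise with $h=\sum_j(\sin\xi_j)e_j$, and use $\mathbb E\,\xi_j\sin\xi_j=e^{-1/2}$. The result is

$$s_r\sqrt d\ \ge\ de^{-1/2}-r\max_{|a_j|\le1}\Big\|\sum_{j\le d}a_j\hat e_j\Big\|_* . \tag{A.4}$$

Because $d$ is arbitrary, $s_r\to\infty$.

That a bound on the Hessian leads to normality is an idea of Chatterjee (2009). We implement it by a martingale time change, as in Nualart and Peccati (2005). Let $\mathbf W$ be a Brownian motion in $\mathbb R^d$, and let $s^2=\operatorname{var}f$. Then

$$f(\mathbf W_1)-\mathbb Ef=\int_0^1u_t(\mathbf W_t)\cdot d\mathbf W_t,\qquad u_t(y)=\mathbb E\nabla f(y+\mathbf W_1-\mathbf W_t).$$

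Put $\Gamma^2=\int_0^1|u_t(\mathbf W_t)|^2dt$, so that $\mathbb E\Gamma^2=s^2$. Each $u_t$ is 1-Lipschitz. Hence $\Gamma$ is a 1-Lipschitz function of the path in the $L^2$ norm, and therefore in the Cameron–Martin norm. It follows that $\mathbb E(\Gamma-s)^2=2s(s-\mathbb E\Gamma)\le2\operatorname{var}\Gamma\le2$.

By the Dambis–Dubins–Schwarz theorem, $f(\mathbf W_1)-\mathbb Ef=\tilde W(\Gamma^2)$, where $\tilde W$ is a Brownian motion for which $\Gamma^2$ is a stopping time. Thus

$$\mathbb E\{\tilde W(\Gamma^2)-\tilde W(s^2)\}^2=\mathbb E|\Gamma^2-s^2|\le\sqrt2\cdot2s\le3s .$$

Letting $d\to\infty$, the quadratic Wasserstein distance from $Z_r(X)$ to $N(0,1)$ is at most $(3/s_r)^{1/2}$.

The same normal limit holds under each $\mu_h$, because $Z_r(X+h)-Z_r(X)=\Psi_{r,h}(X)/s_r\to0$ in probability. The densities $d\mu_h/d\mu$ span a dense subspace of $L^1(\mu)$, so the limit holds under every $Q\ll\mu$. ∎

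### The Power Function

Let $T=-\log U_{(k)}$, where $U_{(k)}$ is the $k$th smallest of $n$ independent uniform variables, independent of everything else. Then $T$ is distributed as a sum of independent exponentials with means $1/k,\dots,1/n$. So $\mathbb ET=\log(n/k)+O(1)$ and $\operatorname{var}T\le2$. Define

$$\rho_n(g,\lambda,r)=\Pr\{R_{n,k}(g+\lambda X)>r\},\qquad \rho_n^0(r)=\Pr\{\ell_r(X)>T\},\qquad z_n(r)=\frac{\mathbb ET-m_r}{s_r}.$$

A ball of $P$-measure $p$ contains fewer than $k$ specimens with probability $\Pr(U_{(k)}>p)$. Also, $-\log P(B(g+x,r))=\ell_r(x)+A_{r,g}(x)$, where

$$A_{r,g}(x)=-\log\int\exp\{-\Psi_{r,g-g'}(x)\}\,\Pi(dg').$$

Therefore, for each $x$,

$$\Pr\{R_{n,k}(g+x)>r\}=\Pr\{\ell_r(x)+A_{r,g}(x)>T\}. \tag{A.5}$$

**Lemma A.3.** Let $r\to0$ as $n\to\infty$, and let $|g|\le M$.

(a) $\rho_n(g,1,r)=1-\Phi(z_n(r))+o(1)$, uniformly in $g$.

(b) If $z_n(r)$ is bounded, then $s_r\{\rho_n(g,1,r)-\rho_n^0(r)\}$ is bounded uniformly in $g$. If $z_n(r)\to z$, then it converges to $\phi(z)K(g)$ for each $g$.

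(c) If $z_n(r)$ is bounded, then $\rho_n(g,\lambda,r)$ tends to 0 for $\lambda<1$, and to 1 for $\lambda>1$.

*Proof.* By (A.2) and Jensen's inequality, $\mathbb E\exp|A_{r,g}(\lambda X)|\le C$, uniformly in $r$ and $g$. Part (a) now follows from (A.5) and Lemma A.2.

By convexity, $\ell_r(\lambda X)-\ell_r(X)$ is at least $(\lambda-1)\{\ell_r(X)-\ell_r(0)\}$ when $\lambda>1$, and at most this quantity when $\lambda<1$. Lemma A.2 gives $\{\ell_r(X)-\ell_r(0)\}/s_r\ge s_r+Z_r(X)$, which tends to $\infty$ in probability. This proves (c).

For (b), write $A_r=A_{r,g}(X)$, $Z_r=Z_r(X)$, and $s=s_r$.

*Step 1: The joint limit.* By Lemma A.1, $e^{-\Psi_{r,h}(X)}\to e^{-\hat h(X)-|h|^2/2}$ in $L^1$. Integrating over $\Pi$ shows that $e^{-A_r}$ converges in $L^1$ to $(dP/d\mu_g)(g+X)$. Thus $A_r$ converges in probability to a variable $A$ with $\mathbb EA=K(g)$. Because $Z_r$ has the same limit under every $Q\ll\mu$, it is asymptotically independent of $A$. Put $\gamma_0=1/(2+8M^2)$. For $|\gamma|\le\gamma_0$, uniform integrability gives

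$$G_r(v):=\mathbb E[e^{\gamma A_r};\,Z_r\le v]\ \longrightarrow\ \Phi(v)\,\mathbb Ee^{\gamma A}. \tag{A.6}$$

*Step 2: $G_r$ is log-concave.* Along a unit direction in $H$, each $\Psi_{r,g-g'}$ has a derivative that is bounded by $2M$ and is 1-Lipschitz. The derivative of $A_{r,g}$ is a weighted mean of these derivatives. Differentiating the weights contributes a variance, which is at most $4M^2$. So the second differences of $A_{r,g}$ in direction $h$ are at most $(1+4M^2)|h|^2$ in absolute value.

Now replace $A_r$ and $Z_r$ by their conditional expectations given $\xi=(\xi_1,\dots,\xi_d)$. Then $\gamma A_r-|\xi|^2/2$ is concave, and the set $\{(\xi,v):Z_r\le v\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa 1973), so the corresponding version of $G_r$ is log-concave. As $d\to\infty$, these versions converge to $G_r$ at its continuity points. Right-continuity completes the step.

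*Step 3: A local bound.* We have $G_r\le C$. The Cauchy–Schwarz inequality gives $G_r(v)\ge\Pr(Z_r\le v)^2/\mathbb Ee^{-\gamma A_r}$. Because $\log G_r$ is concave and nondecreasing, $G_r$ is therefore Lipschitz on any fixed half-line $[v_0,\infty)$, uniformly in $g$ and small $r$.

Let $U=s(Z_r-v_r)$, where $v_r$ is bounded. Taking $\gamma=\pm\gamma_0$ gives

$$s\,\mathbb E[e^{\gamma_0|A_r|};\ j<U\le j+1]\le C,\qquad j\ge-s-2 .$$

Summing over $j$, and treating the event $|A_r|>s$ separately, we obtain for $J\ge0$

$$s\Pr(J\le|U|\le|A_r|)\le Ce^{-\gamma_0J}+Cse^{-s}. \tag{A.7}$$

The events $\{U+A_r>0\}$ and $\{U>0\}$ can differ only if $|U|\le|A_r|$. Hence

$$s\{\Pr(U+A_r>0)-\Pr(U>0)\} \tag{A.8}$$

is bounded uniformly in $g$.

*Step 4: The local limit.* Suppose that $v_r\to z$. When concave functions converge pointwise to a differentiable function, their difference quotients over intervals shrinking to a point converge to its derivative at that point. Applied to $\log G_r$, this turns (A.6) into

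$$s\,\mathbb E[e^{\gamma A_r};\ a<U\le b]\to(b-a)\,\phi(z)\,\mathbb Ee^{\gamma A},\qquad a<b,\quad|\gamma|\le\gamma_0 .$$

By the continuity theorem for moment-generating functions, the measure $s\Pr\{(U,A_r)\in\cdot\}$ converges weakly on each strip $(-J,J]\times\mathbb R$. The limit is $\phi(z)$ times the product of Lebesgue measure and the law of $A$. The function $1\{u+a>0\}-1\{u>0\}$ is continuous almost everywhere for this limit, and its integral over $u$ is $a$. Letting $J\to\infty$ and using (A.7), we find that (A.8) tends to $\phi(z)\mathbb EA=\phi(z)K(g)$.

Finally, condition on $T$ in (A.5) and take $v_r=(T-m_r)/s$. Then $v_r-z_n(r)\to0$ in probability, and $|v_r-z_n(r)|\le1$ outside an event of probability at most $2/s^2=o(1/s)$. Part (b) follows by bounded convergence. ∎

### Proof of Theorem 2

The level $\int\rho_n(g,1,r)\,\Pi(dg)$ decreases continuously from 1 to 0 as $r$ increases, so $r_n$ exists. For fixed $r$ the level tends to 0, because $T\to\infty$ in probability. Hence $r_n\to0$ and $s_{r_n}\to\infty$, and Lemma A.3(a) gives $z_n(r_n)\to z_\alpha$. Since $s_r^2\le m_r$, it follows that

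$$m_{r_n}\sim\log(n/k). \tag{A.9}$$

The variables $A_{r,0}$ are tight under $\mu$, and hence under $Q$. So (a) follows from (A.5) and Lemma A.2. To obtain (3), enlarge $M$ so that $|g|\le M$, and subtract from the limit in Lemma A.3(b) its average over $\Pi$, using dominated convergence. Part (c) is Lemma A.3(c).

For (d), take $\|x\|=\sup_jb_j|\hat e_j(x)|$, where $b_1=1$ and $0<b_{j+1}\le b_j/2$. This embeds $X$ in the space of null sequences. Then $\ell_r(X)=\sum_jf_{r/b_j}(\xi_j)$, where $f_a(u)=-\log\Pr(|\xi_1-u|\le a)$.

As in the proof of Lemma A.2, $\operatorname{var}f_a(\xi_1)\le\frac12\mathbb Ef_a'(\xi_1)^2$, and this is at most both $1/2$ and $\mathbb Ef_a(\xi_1)$. For $a\ge1$ the latter is at most $C/a$, because $f_a(u)\le f_{a/2}(0)$ when $|u|\le a/2$, and $f_a(u)\le f_1(0)+u^2/2$ always. Hence $s_r^2\le\#\{j:b_j\ge r\}+C$.

The first coordinate alone gives $m_r\ge\log(1/r)$. So $r_n\ge n^{-2}$ eventually, by (A.9). It remains to let $b_j$ decrease so fast that $\#\{j:b_j\ge n^{-2}\}=O(a_n)$. ∎

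### Proof of Theorem 3

By translation we may take $P=\mu$. First compare two fixed questioned signatures, $y$ and $y+h$, where $h\in H_0$ and

$$\hat h(y)+|h|^2/2=0. \tag{A.10}$$

Let $\nu$ be the law of $Y_1-y$. By the Cameron–Martin formula, $Y_1-y-h$ has density $e^{-\hat h}$ with respect to $\nu$. Fix $J$, and choose $r$ so that $\nu(B(0,r))=J/n$. Then $r\to0$.

Replace each residual outside $B(0,r)$ by a dummy symbol. The two censored samples are within $J(e^{r\|\hat h\|_*}-1)\to0$ in total variation. They determine the $k$ smallest residuals unless the ball contains fewer than $k$ points. That event has limiting probability $\Pr\{\text{Poisson}(J)<k\}$. Letting $J\to\infty$ shows that the total variation distance between the residual laws for $y$ and $y+h$ tends to 0.

By martingale convergence, it suffices to treat $Q$ whose density depends only on $\xi_1,\dots,\xi_{d_0}$. For $d>d_0$, under both $Q$ and $\mu$, the sum $\sum_{j\le d}\xi_j^2$ is a variable not depending on $d$ plus an independent $\chi^2_{d-d_0}$. For large $d$ the chi-squared density is unimodal, and its maximum tends to 0. So the total variation distance $\delta_d$ between the two laws of this sum tends to 0.

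We can therefore couple $Y\sim\mu$ and $Y'\sim Q$ so that all coordinates beyond the $d$th agree and, with probability $1-\delta_d$, the two sums of squares agree. On that event, $y=Y$ and $h=Y'-Y$ satisfy (A.10). By bounded convergence, the upper limit of the distance in the theorem is at most $\delta_d$. Now let $d\to\infty$. ∎

### Proof of Theorem 1

Take $E=L^1[0,\tau]$, $X=\sigma W$, and $k=1$. As $r\to0$, the classical small ball estimate is $\ell_r(0)\asymp r^{-2}$ (see Li and Shao 2001). Lemma 4.1 of Dereich and Lifshits (2005) gives $m_{2r}\le\ell_r(0)+\frac12\{\sqrt{2\ell_r(0)}+1\}^2$ whenever $\ell_r(0)\ge\log2$. Hence $m_r\asymp r^{-2}$.

Next apply (A.4) with $\hat e_j(X)=\int\chi_j\,dW=-\sigma^{-1}\int\chi_j'X\,dt$, where $\chi_j$ is the tent function with unit $L^2$ norm on the $j$th of $d$ equal subintervals. The supports are disjoint, so the maximum in (A.4) is $Cd^{3/2}$. Taking $d$ to be a small multiple of $r^{-2}$ gives

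$$s_r^2\asymp m_r\asymp r^{-2}. \tag{A.11}$$

Two obstacles remain. The distance $D$ is not a norm, because it ignores full turns of the tangent. Also, the bootstrap critical value depends on the sample.

*Full Turns.* Put $\varepsilon=(\log n)^{-1/2}$ and $\Lambda=\log(1/\varepsilon)$. Let $\mathcal S$ be the set of continuous $x$ with $x(0)=0$ and

$$|x(t)-x(u)|\le\Lambda\max(|t-u|,\varepsilon^3)^{1/2}\quad\text{for all }t,u .$$

Call $x$ *regular* if the same holds with $2\Lambda$ in place of $\Lambda$. For fixed $\lambda$, a union bound over a grid of mesh about $\varepsilon^3$ gives $\Pr(\lambda X\notin\mathcal S)\le C\varepsilon^{-6}e^{-c\Lambda^2}=O(\varepsilon^2)$. For large $n$, $x+h$ is regular whenever $x\in\mathcal S$ and $|h|\le2M$.

**Lemma A.4.** Fix $0<c_1<c_2$. Uniformly over regular $x$, $r\in[c_1\varepsilon,c_2\varepsilon]$, and $|r'-r|\le4\varepsilon^6$, both $\mu(B(x,r'))$ and $\mu\{w:D(w-x)\le r'\}$ equal $\{1+O(\varepsilon^2)\}\,\mu(B(x,r))$.

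*Proof.* For $\varepsilon/\Lambda\le u\le\Lambda^3\varepsilon$, let $h$ interpolate $x$ linearly on a grid whose mesh is a small multiple of $(u/\Lambda)^2$. Then $\|x-h\|_1\le u/2$ and $|h|^2\le C\Lambda^4u^{-2}$. So, by (A.1),

$$cu^{-2}\le\ell_u(0)\le\ell_u(x)\le\ell_{u/2}(0)+|h|^2/2\le C\Lambda^4u^{-2}. \tag{A.12}$$

We use convexity in the radius twice. Comparison with $u=r/2$ bounds the slope near $r$ by $C\Lambda^4\varepsilon^{-3}$ in absolute value, which proves the assertion about $B(x,r')$. Comparison with $u=\Lambda^3\varepsilon$ gives

$$\mu(B(x,r-v))\le\exp(-cv\Lambda^{-3}\varepsilon^{-3})\,\mu(B(x,r)),\qquad v\ge0. \tag{A.13}$$

It now suffices to treat $D$ when $r'=r$. Write $y=w-x$. We have $D(y)\le\|y\|_1$, with equality unless $\sup|y|>\pi$. So we must bound the probability that $D(y)\le r$ and $\sup|y|>\pi$. We do this by folding such paths into a smaller ball.

Divide $[0,\tau]$ into $N=\lceil\varepsilon^{-5/2}\rceil$ cells of length $\Delta=\tau/N$. Let $x_j$ and $y_j$ be the values at the nodes, and put $\eta=\varepsilon^{1/5}$. The probability that $y$ oscillates by more than $\eta$ on some cell is at most $CN\exp(-c\varepsilon^{-21/10})$. This is negligible by (A.12), and we discard such paths.

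Let $q(a)$ be the number of nodes with $\langle y_j\rangle>a$. Because $y$ reaches $\pm\pi$, we have $1\le q(1)\le q(1/2)\le N$. Hence some $a\in\{30/60,\dots,59/60\}$ satisfies

$$q(a+1/60)\ge N^{-1/30}q(a).$$

Fix this $a$ and the value $q=q(a)$. Call a cell *marked* if one of its endpoints has $\langle y_j\rangle>a$. There are at most $2q$ marked cells.

Let $\psi$ be the continuous $2\pi$-periodic function that is the identity on $[-a,a]$ and is linear on $[a,2\pi-a]$. Its slope on the second interval lies in $[-1/2,-1/6]$, and $|\psi(v)|\le\min(\langle v\rangle,a)$. Define $\tilde y$ by subtracting from $y$ the linear interpolant of the values $y_j-\psi(y_j)$.

On an unmarked cell, $|\tilde y|=\langle y\rangle$. On a marked cell with right endpoint $j$, we have $|\tilde y-\psi(y_j)|\le3\eta$, and so $|\tilde y|\le\langle y\rangle+4\eta-(\langle y_j\rangle-a)_+$. Since $N^{-1/30}\asymp\varepsilon^{1/12}$ is much larger than $\eta$,

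$$\|\tilde y\|_1\le r+\Delta q\,(8\eta-N^{-1/30}/60)\le r-cq\varepsilon^{31/12}. \tag{A.14}$$

We next bound the cost of the map $w\mapsto\tilde w=x+\tilde y$. It changes only the node values, and leaves the independent Brownian bridges between them intact. On unmarked cells it also preserves the increments. On a marked cell, let $u$ and $v$ be the increments of $y$ and $x$. The increment of $\tilde y$ is $\theta u$ for some $\theta\in[-1/2,1]$, and

$$(\theta u+v)^2-(u+v)^2\le\frac{1-\theta}{1+\theta}\,v^2\le12\Lambda^2\Delta .$$

So the Gaussian density of the node values at $w$ is at most $e^{Cq\Lambda^2}$ times that at $\tilde w$.

Once we specify the linear piece of $\psi$ containing each $y_j$, the map is affine and injective, with Jacobian at least $6^{-q}$ in absolute value. There are at most $(9N)^q$ such specifications, because the piece changes only across marked cells, and then only to an adjacent piece. Change variables and use (A.13) and (A.14). The probability in question, divided by $\mu(B(x,r))$, is then at most

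$$30\sum_{q\ge1}(54N)^q\exp\big(Cq\Lambda^2-cq\Lambda^{-3}\varepsilon^{-5/12}\big)=O(\varepsilon^2).\qquad∎$$

*Conditioning on the Sample.* Let $S_n(g,\lambda,r)=\mu\{x:\min_iD(g+\lambda x-Y_i)>r\}$. We have $|(1-p)^n-(1-p')^n|\le|\log(p/p')|$ for $p,p'\in(0,1]$. So for $|g|\le M$, and for $r$ and $r'$ as in Lemma A.4,

$$\mathbb ES_n(g,\lambda,r')=\rho_n(g,\lambda,r)+O(\varepsilon^2). \tag{A.15}$$

We claim that, with probability tending to 1,

$$\sup_{|g|\le M,\ c_1\varepsilon\le r\le c_2\varepsilon}|S_n(g,1,r)-\rho_n(g,1,r)|\le C\varepsilon^2. \tag{A.16}$$

Fix $g$ and $r$. Let $\mathcal C_i=\{x\in\mathcal S:D(g+x-Y_i)\le r\}$ and $V=\mu(\bigcup_i\mathcal C_i)$. Then $V=1-S_n(g,1,r)+O(\varepsilon^2)$. A nonempty $\mathcal C_i$ lies within $D$-distance $2r$ of a regular point. So Lemma A.4 and (A.12) give $\mu(\mathcal C_i)\le b:=\exp(-c\varepsilon^{-2})$.

Boucheron, Lugosi, and Massart (2000) proved the following. Let $f\ge0$ be a function of independent variables. Suppose that there are functions $f_i$, not involving the $i$th variable, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp\{-t^2/(2\mathbb Ef+2t/3)\}$.

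These conditions hold for $f=V/b$, with $f_i$ obtained by omitting $\mathcal C_i$. Hence

$$\Pr(|V-\mathbb EV|\ge\varepsilon^2)\le2\exp\{-\varepsilon^4/(3b)\}.$$

The shapes with $|g|\le M$ are uniformly Hölder of order $1/2$, so they contain an $\varepsilon^6$-net in $L^1$ with at most $\exp(C\varepsilon^{-12})$ elements. The last bound permits a union over this net and over a grid of radii with spacing $\varepsilon^6$. If $\|g-g'\|_1\le\delta$, then

$$S_n(g',1,r+\delta)\le S_n(g,1,r)\le S_n(g',1,r-\delta).$$

Combining this inequality and its expectation with (A.15) proves (A.16).

*The Bootstrap Critical Value.* Put $\bar S(r)=n^{-1}\sum_iS_n(\hat g_i,1,r)$ and $\hat r=\inf\{r:\bar S(r)\le\alpha\}$. The $p$ value is $\bar S(\pi\tau F)$, so the test rejects exactly when $\pi\tau F\ge\hat r$.

Let $r_n^-<r_n^+$ be the critical values of Theorem 2 at levels $(1+\alpha)/2$ and $\alpha/2$. Both have order $\varepsilon$, by (A.9) and (A.11). Choose $c_1$ and $c_2$ so that both lie in $[c_1\varepsilon,c_2\varepsilon]$. Lemma A.3(a) and (A.16) show that $r_n^-<\hat r\le r_n^+$ with probability tending to 1. Because $\rho_n$ is continuous in $r$, (A.16) then gives

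$$\beta_n(g,1)=\rho_n(g,1,\hat r)+O_p(\varepsilon^2),\qquad\frac1n\sum_i\rho_n(\hat g_i,1,\hat r)=\alpha+O_p(\varepsilon^2), \tag{A.17}$$

the first uniformly in $|g|\le M$.

By the second relation and Lemma A.3(a), $z_n(\hat r)\to z_\alpha$ in probability. Set $\hat s_n=s_{\hat r}$. With probability tending to 1, (A.9) and (A.11) give

$$c\log n\le\hat s_n^2\le m_{r_n^-}\sim\log n .$$

Lemma A.3(b) holds for every deterministic sequence of radii satisfying its hypotheses. It therefore applies to $\hat r$ along almost surely convergent subsequences. Its uniform bound gives $\rho_n(g,1,\hat r)=\rho_n^0(\hat r)+O_p(\varepsilon)$ simultaneously for all $|g|\le M$, including the $\hat g_i$. Together with (A.17), this proves (a). Its limit, minus the average of that limit over $\Pi$, proves (b), because $\varepsilon^2=o_p(1/\hat s_n)$.

Finally, (A.15) and the bounds on $\hat r$ give

$$\rho_n(g,\lambda,r_n^+)-o(1)\le\mathbb E\beta_n(g,\lambda)\le\rho_n(g,\lambda,r_n^-)+o(1).$$

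Part (c) follows from Lemma A.3(c). ∎
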